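# Conjugate gradient methods with a reflecting line search: the optimal order of convergence for convex functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We cap the conjugate parameter of Shi and Guo by the Dai–Yuan parameter and combine it with a new monotone line search. The search estimates the local Lipschitz constant and tries almost twice the step that would minimize along the line. It needs no constant of the problem. If $f$ is bounded below and has an $L$-Lipschitz gradient, the gradients tend to zero. If, in addition, $f$ is convex, has an $M$-Lipschitz Hessian, and its initial level set lies within distance $R$ of a minimizer, then accuracy $\varepsilon$ is reached in $O(\sqrt{(L+MR)R^2/\varepsilon})$ iterations. If $f$ is also $\mu$-strongly convex, then $O(\sqrt{L/\mu}\,\log(1/\varepsilon))$ iterations suffice, plus a number independent of $\varepsilon$. Each iteration uses logarithmically many evaluations. These orders in $\varepsilon$ cannot be improved by any deterministic first-order method in high dimension. The proof needs both the cap and the smoothness of the Hessian.

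*MSC:* 90C30, 65K05, 90C25

*Keywords:* Unconstrained optimization; Conjugate gradient method; Line search; Optimal complexity

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{2}$$

where $\alpha_k$ comes from a line search. Shi and Guo [21] introduced the family

$$\beta^u_{k+1}=\frac{g_{k+1}^Ty_k}{D_k},\qquad D_k=(1-u)\|g_k\|^2-ug_k^Td_k,\qquad u\in[0,1], \tag{3}$$

which joins the Polak–Ribière–Polyak method ($u=0$) to the Liu–Storey method ($u=1$). Their Armijo search starts from

$$s_k=\frac{1-c}{L_k}\cdot\frac{D_k}{\|d_k\|^2},\qquad c\in(\tfrac12,1), \tag{4}$$

where $L_k$ is a secant estimate of the Lipschitz constant of $g$. They proved global convergence and a local linear rate, and asked for a wider range of step sizes.

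Their analysis compares the method with steepest descent, so it does not show that anything is gained from the term $\beta_{k+1}d_k$. On convex quadratics the gain is well known: the iteration count improves from $O(1/\varepsilon)$ to $O(1/\sqrt\varepsilon)$, and from $\kappa$ to $\sqrt\kappa$ in terms of the condition number. Nesterov's method [18] keeps these orders on all smooth convex functions, but it is not of the form (2).

For recursions of the form (2) the picture is less favourable. Classical formulas with exact line search can be as slow as steepest descent on non-quadratic functions [4,17]. Karimi and Vavasis [10] obtain the optimal order by switching to accelerated gradient iterations when conjugate gradient steps make too little progress. The heavy-ball method with constant parameters is not globally accelerated, even when the Hessian is Lipschitz continuous [6], although it is accelerated near a minimizer [11]. On the class of all smooth convex functions, predetermined heavy-ball schedules also miss the optimal order [14].

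For the gradient method, the best predetermined step sizes need about $\varepsilon^{-0.786}$ iterations [1,9], and adaptive ones attain $O(\varepsilon^{-40/51})$ [23]. With a Lipschitz Hessian, Liu, Zeng and Zhang [13] obtain $\tilde O(\varepsilon^{-3/4})$. See [24] for unknown constants and [8] for nonconvex functions.

In this paper we use the capped parameter

$$\beta_{k+1}=\max\{0,\min\{\beta^u_{k+1},\beta^{DY}_{k+1}\}\},\qquad \beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}, \tag{5}$$

with $\beta^{DY}_{k+1}=+\infty$ if $d_k^Ty_k\le0$. We keep the shape of the step (4), but most trial steps now carry a factor slightly below $2$ in place of $1-c<\frac12$. We prove that the resulting method needs

$$O\Big(\sqrt{(L+MR)R^2/\varepsilon}\Big)$$

iterations on convex functions with $L$-Lipschitz gradient, $M$-Lipschitz Hessian and level set radius $R$. To our knowledge, no method of the form (2) was known to reach the order $\varepsilon^{-1/2}$ on this class. The method is monotone, and it is never told $L$, $M$, $R$ or $\varepsilon$. Unlike Nesterov's bound, ours depends on $M$, and it uses the level set radius rather than the initial distance to a minimizer.

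The idea is as follows. A step of twice the minimizing length ends at almost the same level of $f$. At that point the Dai–Yuan formula reflects the direction in the level surface, as in a billiard. A reflection adds a multiple of the gradient to the direction without changing its length. Hence a long run of reflections with bounded gradients shows that a weighted average of the gradients is small, and by convexity the error is then small. If the gradient grows instead, we start again from the larger gradient. This can happen only a limited number of times at a given level. The parameter (3) lets the line search produce the new start by one short step.

Several ingredients are known. Caps such as (5) go back to Touati-Ahmed and Storey [22] and to Dai and Yuan [3], and the identity behind (13) below is from [2]. Powell [19] observed that a short step restarts the Polak–Ribière–Polyak method, and this underlies the searches in [7,21]. Over-relaxed Cauchy steps were studied in [20], and energy-conserving dynamics for minimization in [5]. A Lipschitz or Hölder Hessian is used in [12,15] to control restarted momentum methods on nonconvex problems.

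Section 2 presents the line search and the algorithm. Section 3 proves global convergence, Section 4 proves the rates, and Section 5 concludes.

## 2. New reflecting line search

We assume throughout that

(H1). $f$ is continuously differentiable and $f^*=\inf f>-\infty$.

(H2). $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in R^n$.

Put $\Delta=f_0-f^*$. A gradient step of length $1/L$ shows that

$$\|g(x)\|^2\le2L(f(x)-f^*). \tag{6}$$

We write

$$p_k=-g_k^Td_k,\qquad \sigma_k=p_k/\|d_k\|,\qquad w_k=d_k/p_k .$$

Thus $\sigma_k$ is the slope of descent along $d_k$, and $\|w_k\|=1/\sigma_k$. Fix any $L_0>0$. It affects only the number of trial points in our bounds. The search has two kinds of steps.

**Long step with parameter $\theta\in(0,\frac1{20}]$.** Find $\bar\alpha>0$ such that

$$f(x_k+\bar\alpha d_k)\le f_k-\tfrac14\bar\alpha p_k,\qquad |g(x_k+\bar\alpha d_k)^Td_k|\le\tfrac12p_k, \tag{7}$$

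by the doubling and bisection procedure in the proof of Lemma 2.1. Set

$$L_k=\frac{(g(x_k+\bar\alpha d_k)-g_k)^Td_k}{\bar\alpha\|d_k\|^2},\qquad s_k=\frac{2-\frac32\theta}{L_k}\cdot\frac{p_k}{\|d_k\|^2}. \tag{8}$$

By (7), $L_k>0$. If

$$f(x_k+s_kd_k)\le f_k-\tfrac\theta2s_kp_k,\qquad (1-2\theta)p_k\le g(x_k+s_kd_k)^Td_k\le(1-\theta)p_k, \tag{9}$$

take $\alpha_k=s_k$ and call the step *reflecting*. Otherwise take $\alpha_k=\bar\alpha$ and call it a *Wolfe step*.

**Short step.** Let $s=D_k/(40L_0\|d_k\|^2)$. Take the largest $\alpha_k$ in $\{s,s/2,s/4,\dots\}$ for which (2) and (5) give

$$f_{k+1}\le f_k-\tfrac14\alpha_kp_k,\qquad \|y_k\|\le\tfrac1{20}\|g_k\|,\qquad \|d_{k+1}+g_{k+1}\|\le\tfrac1{20}\|g_{k+1}\|. \tag{10}$$

**Algorithm (B).** After every step, $x_{k+1}$ and $d_{k+1}$ are computed from (2) and (5), and $k$ is increased by one. The algorithm stops if $g_k=0$.

**Step 0.** Choose $x_0\in R^n$ and $u\in[0,1]$. Set $d_0=-g_0$, $\gamma=\|g_0\|$ and $k=0$.

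**Step 1.** Set $G=\|g_k\|$, $\gamma:=\min\{\gamma,G\}$, $N=\lceil G/\gamma\rceil$ and $\theta=1/(20N)$.

**Step 2.** Take long steps with parameter $\theta$. After each one, check the following cases in order, and go to Step 3 as soon as one applies.

- (I) The step was a Wolfe step.
- (II) The new gradient has norm greater than $1.2G$.
- (III) $N$ long steps have been taken since Step 1. In this case set $\gamma:=0.99\gamma$.

**Step 3.** Take one short step and go to Step 1.

One pass through Steps 1–3 is called a *cycle*, of type I, II or III. The parameters $G,\gamma,N,\theta$ of a cycle are the values set in its Step 1. Since $\gamma\le G$,

$$G/\gamma\le N\le2G/\gamma. \tag{11}$$

**Lemma 2.1.** *Assume that (H1) and (H2) hold. Then Algorithm (B) is well defined, $\{f_k\}$ is decreasing, and*

$$g_k^Td_k\le-\tfrac12\|g_k\|^2\quad\text{for all }k. \tag{12}$$

*A short step uses $O(1+\log^+(L/L_0))$ evaluations of $f$ and $g$. A long step uses $O(1+|\log(L/L_0)|+\log^+(L\Delta/\sigma_k^2))$ evaluations.*

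**Proof.** Inequality (12) holds for $k=0$. Suppose that it holds at $k$ and that $g_k\ne0$. Then $0<D_k\le2p_k$.

For a short step, let $\alpha_k\le D_k/(40L\|d_k\|^2)$. Then

$$\|y_k\|\le\frac{D_k}{40\|d_k\|}\le\frac{\|g_k\|}{20},\qquad \beta_{k+1}\|d_k\|\le\frac{\|g_{k+1}\|\,\|y_k\|\,\|d_k\|}{D_k}\le\frac{\|g_{k+1}\|}{40}.$$

Also, (H2) gives $f_{k+1}\le f_k-\frac{39}{40}\alpha_kp_k$. So (10) holds, which bounds the number of halvings. The last inequality in (10) implies (12) at $k+1$.

For a long step, put $\phi(\alpha)=f(x_k+\alpha d_k)$. Call $\alpha\geq0$ *low* if it satisfies the first inequality in (7) and $\phi'(\alpha)<-p_k/2$. Call it *high* if it violates that inequality or $\phi'(\alpha)>p_k/2$. Any other $\alpha$ satisfies (7).

Start from $p_k/(L_0\|d_k\|^2)$ and double while the trial step is low. Low steps are at most $4\Delta/p_k$, so there are at most $1+\log_2^+(4L_0\Delta/\sigma_k^2)$ doublings. If we reach a high step $b$, we bisect $[0,b]$, keeping a low left end and a high right end.

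If $a$ is low and $b>a$ is high, then $\phi'>-p_k/4$ somewhere in $(a,b]$. This is clear when $\phi'(b)>p_k/2$, and otherwise it follows from the mean value theorem. Hence $L\|d_k\|^2(b-a)>p_k/4$. The bisection therefore finds $\bar\alpha$ within $1+\log_2^+\max\{4L/L_0,\,32L\Delta/\sigma_k^2\}$ trials.

After either kind of long step, $r=g_{k+1}^Td_k/p_k$ lies in $[-\frac12,1]$. So $d_k^Ty_k=(1+r)p_k>0$, and (5) gives

$$g_{k+1}^Td_{k+1}\le-\|g_{k+1}\|^2+\frac{\max\{r,0\}}{1+r}\|g_{k+1}\|^2\le-\tfrac12\|g_{k+1}\|^2 .$$

Every step decreases $f$ by (7), (9) or (10). $\square$

The next lemma describes the iterations inside a cycle.

**Lemma 2.2.** *Assume that (H1) and (H2) hold, and consider a cycle of Algorithm (B).*

(a) *If a long step is taken from $x_k$, then $\sigma_k\ge0.89G$ and $\|g_k\|\le1.2G$.*

(b) *If this step is reflecting and $\|g_{k+1}\|\le1.2G$, then $\beta_{k+1}=\beta^{DY}_{k+1}$, $\sigma_{k+1}\ge0.89G$, and*

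$$w_{k+1}=w_k-a_{k+1}g_{k+1}\quad\text{with}\quad a_{k+1}\ge1.3/G^2. \tag{13}$$

**Proof.** Let the cycle start at $x_i$. The bound on $\|g_k\|$ follows from Step 2. By (10), or because $d_0=-g_0$, the angle between $d_i$ and $-g_i$ is acute with sine at most $1/20$. So $\sigma_i\ge0.998G$.

We prove by induction that $\sigma_k\ge(1-2\theta)^{k-i}\sigma_i$. The right-hand side is at least $0.89G$ for $k-i\le N$, since $(1-2\theta)^N\ge0.9$.

Suppose that the bound holds at $k<i+N$ and that the hypotheses of (b) are met. Let $r=g_{k+1}^Tw_k\in[1-2\theta,1-\theta]$ and $v=d_k/\|d_k\|$. Then

$$g_k^Tv=-\sigma_k\le-0.89G,\qquad g_{k+1}^Tv=r\sigma_k\ge0.89G .$$

The components of $g_k$ and $g_{k+1}$ orthogonal to $v$ have squared norms at most $(1.44-0.89^2)G^2$. Hence

$$g_{k+1}^Tg_k\le(1.44-2\cdot0.89^2)G^2\le-0.144G^2\le-0.1\|g_{k+1}\|^2 .$$

Using $D_k\le2p_k$ and $1+r\ge1.9$, we obtain

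$$\beta^u_{k+1}\ge\frac{1.1\|g_{k+1}\|^2}{2p_k}\ge\frac{\|g_{k+1}\|^2}{(1+r)p_k}=\beta^{DY}_{k+1}>0 .$$

So $\beta_{k+1}=\beta_{k+1}^{DY}$, and $p_{k+1}=\|g_{k+1}\|^2/(1+r)=\beta_{k+1}p_k$. Dividing the recursion for $d_{k+1}$ by $p_{k+1}$ gives (13), with

$$a_{k+1}=\frac{1+r}{\|g_{k+1}\|^2}\ge\frac{1.9}{1.44G^2}.$$

Finally, $r\le\|g_{k+1}\|\,\|w_k\|$, so

$$\|w_{k+1}\|^2=\|w_k\|^2+\frac{1-r^2}{\|g_{k+1}\|^2}\le\frac{\|w_k\|^2}{r^2}.$$

Thus $\sigma_{k+1}\ge r\sigma_k$, which completes the induction. $\square$

For $r=1$, the vector $w_{k+1}$ in (13) is exactly the mirror image of $w_k$ in the tangent plane of the level surface at $x_{k+1}$.

## 3. Global convergence

No convexity is needed in this section.

**Lemma 3.1.** *Assume that (H1) and (H2) hold.*

(a) *A cycle of type I or III decreases $f$ by at least $G^2/(27L)$.*

(b) *If a cycle is of type II, then the next cycle has parameter $G'\ge1.14G$.*

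**Proof.** By (7) and (H2), $\bar\alpha\|d_k\|\ge\sigma_k/(2L)$. So a Wolfe step decreases $f$ by at least $\sigma_k^2/(8L)$.

For a reflecting step, $1.9p_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$. So it decreases $f$ by at least $0.95\,\theta\sigma_k^2/L$, and a cycle of type III contains $N=1/(20\theta)$ such steps. Part (a) now follows from $\sigma_k\ge0.89G$.

By (10), a short step multiplies the gradient norm by at least $0.95$. Since $0.95\cdot1.2=1.14$, this gives (b). $\square$

**Theorem 3.1.** *Assume that (H1) and (H2) hold and that Algorithm (B) generates an infinite sequence $\{x_k\}$. Then $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** By (6), $G\le\sqrt{2L\Delta}$ in every cycle. By Lemma 3.1(b), every run of cycles of type II is therefore finite. It is followed by a cycle of type I or III with a larger $G$. By Lemma 3.1(a), the values of $G$ in cycles of types I and III are square summable. Hence $G\to0$ along all cycles.

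Within a cycle, $\|g_k\|\le1.2G$ except possibly at the point where the short step begins. At that point $\|g_k\|\le G'/0.95$, where $G'$ belongs to the next cycle. $\square$

## 4. Optimal convergence rate

We add two assumptions.

(H3). The level set $S=\{x:f(x)\le f_0\}$ is bounded, and there is a minimizer $x^*$ such that

$$g(x)^T(x-x^*)\ge f(x)-f^*\quad\text{for all }x\in S. \tag{14}$$

We put $R=\max_{x\in S}\|x-x^*\|$. Inequality (14) holds for convex functions, and more generally for star-convex functions.

(H4). Either $\nu\in(0,1]$, $f$ is twice continuously differentiable, and

$$\|\nabla^2f(x)-\nabla^2f(z)\|\le M\|x-z\|^\nu\quad\text{for all }x,z\in R^n,$$

or $\nu=0$ and $M=L$, in which case nothing beyond (H2) is assumed.

We write $e_k=f_k-f^*$. The letter $C$ denotes absolute constants. The first lemma shows that the trial step (8) is rejected only when the Wolfe step is long.

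**Lemma 4.1.** *Assume that (H1), (H2) and (H4) hold. A cycle of type I can occur only if $M>0$, and it decreases $f$ by at least*

$$\frac{G}{1620}\Big(\frac\gamma M\Big)^{1/(1+\nu)}.$$

**Proof.** For $\nu=0$ this follows from Lemma 3.1(a) and $G\ge\gamma$. Let $\nu>0$, and let the Wolfe step be taken from $x_k$. Put

$$\varphi(t)=f(x_k+td_k/\|d_k\|),\qquad \sigma=\sigma_k,\qquad \bar t=\bar\alpha\|d_k\|,\qquad t=s_k\|d_k\| .$$

By (7) and (8), $L_k\ge\sigma/(2\bar t)$ and $L_kt=(2-\frac32\theta)\sigma$. Hence $t\le4\bar t$. Moreover, $L_k=\varphi''(\xi)$ for some $\xi\in[0,\bar t]$. So $|\varphi''-L_k|\le\eta$ on $[0,4\bar t]$, where $\eta=M(4\bar t)^\nu$. Integration gives

$$\big|\varphi'(t)-(1-\tfrac32\theta)\sigma\big|\le\eta t,\qquad \varphi(t)-\varphi(0)\le t\big(-\tfrac34\theta\sigma+\tfrac12\eta t\big).$$

If $\eta t\le\theta\sigma/2$, these inequalities imply (9). Since (9) failed, we have

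$$M(4\bar t)^{1+\nu}>\frac{\theta\sigma}2\ge\frac{0.89G}{40N}\ge\frac\gamma{90},$$

by Lemma 2.2 and (11). By (7), the step decreases $f$ by at least $\sigma\bar t/4\ge0.89G\bar t/4$. The claim follows because $16\cdot90/0.89<1620$. $\square$

The second lemma bounds the error after a full run of reflections.

**Lemma 4.2.** *Assume that (H1)–(H3) hold. Let a cycle of type III start at $x_i$, and put $j=i+N$. Then*

$$41e_j\le40e_i+2\gamma\rho,\qquad\text{where }\rho=\max\{\|x_i-x^*\|,\|x_j-x^*\|\}. \tag{15}$$

**Proof.** Lemma 2.2(b) applies to all $N$ long steps. By (13) and summation by parts,

$$\sum_{k=i+1}^ja_kg_k^T(x_k-x^*)=w_i^T(x_i-x^*)-w_j^T(x_j-x^*)+\sum_{k=i}^{j-1}w_k^T(x_{k+1}-x_k).$$

By (14) and monotonicity, the left-hand side is at least $1.3Ne_j/G^2$.

On the right-hand side, $\|w_k\|\le1/(0.89G)$ for $i\le k\le j$. By (9),

$$w_k^T(x_{k+1}-x_k)=\alpha_kp_k\|w_k\|^2\le\frac{2(f_k-f_{k+1})}{\theta(0.89G)^2}.$$

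Since $2/\theta=40N$, we obtain

$$\frac{1.3Ne_j}{G^2}\le\frac{2\rho}{0.89G}+\frac{40N(e_i-e_j)}{(0.89G)^2}.$$

Therefore $e_j\le2\rho G/N+40(e_i-e_j)$. Finally, $G/N\le\gamma$ by (11). $\square$

It follows that $\gamma$ controls the error, although the algorithm never sees $f^*$.

**Lemma 4.3.** *Assume that (H1)–(H3) hold. Suppose that, for some $\Lambda>0$ and $\omega\in[0,\frac12]$,*

$$\|x-x^*\|\le\Lambda(f(x)-f^*)^\omega\quad\text{for all }x\in S.$$

*Then every cycle, with starting point $x_i$ and parameter $\gamma$, satisfies*

$$e_i\le E(\gamma):=(12\Lambda\gamma)^{1/(1-\omega)}. \tag{16}$$

**Proof.** By (14), $e_k\le\Lambda\|g_k\|e_k^\omega$, so $e_k\le E(\|g_k\|)$ for every $k$. Hence (16) holds in the first cycle, and it is preserved by the update $\gamma:=\min\{\gamma,G\}$. Since $f_k$ decreases, it remains only to consider the update in case (III).

Let $e_i\le E=E(\gamma)$. Then $\gamma\rho\le\gamma\Lambda E^\omega=E/12$, and (15) gives

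$$e_j\le\frac{40+1/6}{41}E\le0.99^2E\le E(0.99\gamma).$$

The last inequality uses $1/(1-\omega)\le2$. $\square$

We now count the iterations spent while $\gamma$ stays within a factor of two.

**Lemma 4.4.** *Assume that (H1), (H2) and (H4) hold, and let $\Gamma>0$. Suppose that $e_i\le E$ at the start of every cycle with $\gamma\in(\Gamma/2,\Gamma]$. Then these cycles contain at most*

$$C\left(\frac{\sqrt{LE}}{\Gamma}+\frac E\Gamma\Big(\frac M\Gamma\Big)^{1/(1+\nu)}\right) \tag{17}$$

*iterations in total.*

**Proof.** These cycles are consecutive, because $\gamma$ never increases. It is enough to bound any finite initial segment of them. Its last cycle may be incomplete if the algorithm stops. Each cycle contains at most $N+1\le3G/\gamma\le6G/\Gamma$ iterations, so we must bound the sum of the values $G$.

Cut the segment after every cycle of type I or III. In each piece, all cycles except the last are of type II. By Lemma 3.1(b), the sum of $G$ over a piece is at most $9$ times the value of $G$ in its last cycle.

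Since $0.99^{69}<\frac12$, there are at most $69$ cycles of type III. So at most $70$ pieces do not end with a cycle of type I. For each of these, the last value of $G$ is at most $\sqrt{2LE}$ by (6).

The total decrease of $f$ over the segment is at most $E$. By Lemma 4.1, the sum of $G$ over all cycles of type I is therefore at most $1620E(2M/\Gamma)^{1/(1+\nu)}$. Adding the two contributions gives (17). $\square$

Let $K(\varepsilon)$ be the number of indices $k$ with $f_k-f^*>\varepsilon$. By monotonicity, it is the number of iterations needed to reach accuracy $\varepsilon$.

**Theorem 4.1.** *Assume that (H1)–(H4) hold. For every $u\in[0,1]$ and $\varepsilon>0$, Algorithm (B) satisfies*

$$K(\varepsilon)\le C\left(\sqrt{\frac{LR^2}{\varepsilon}}+\Big(\frac{MR^{2+\nu}}{\varepsilon}\Big)^{1/(1+\nu)}\right). \tag{18}$$

*In particular, if the Hessian is $M$-Lipschitz, then*

$$f_k-f^*\le\frac{C(L+MR)R^2}{k^2}\qquad\text{for all }k\ge1. \tag{19}$$

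**Proof.** Lemma 4.3 applies with $\omega=0$ and $\Lambda=R$. A cycle that starts with $e_i>\varepsilon$ therefore has $\gamma>\varepsilon/(12R)$. So its parameter $\gamma$ lies in $(\Gamma_m/2,\Gamma_m]$ for some $m\ge1$, where $\Gamma_m=2^m\varepsilon/(12R)$.

In this range, Lemma 4.3 allows $E=2^m\varepsilon$ in Lemma 4.4. The bound (17) becomes

$$C\left(2^{-m/2}\sqrt{\frac{LR^2}{\varepsilon}}+2^{-m/(1+\nu)}\Big(\frac{MR^{2+\nu}}{\varepsilon}\Big)^{1/(1+\nu)}\right).$$

Summing over $m\ge1$ proves (18). If $e_k>0$, then $K(e_k/2)>k$, and (18) with $\nu=1$ gives (19). $\square$

**Theorem 4.2.** *Assume that (H1)–(H4) hold and that*

$$f(x)-f^*\ge\frac\mu2\|x-x^*\|^2\quad\text{for all }x\in S,$$

*as is the case when $f$ is $\mu$-strongly convex. Let $0<\varepsilon<\Delta$, and put*

$$\ell=1+\log\frac\Delta\varepsilon,\qquad B=\Big(\frac{M^2\Delta^\nu}{\mu^{2+\nu}}\Big)^{1/(2+2\nu)}.$$

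*Then, with $1/0=+\infty$,*

$$K(\varepsilon)\le C\Big(\sqrt{L/\mu}\;\ell+B\min\{1/\nu,\ell\}\Big). \tag{20}$$

*In particular, if the Hessian is $M$-Lipschitz, then*

$$K(\varepsilon)\le C\left(\sqrt{\frac L\mu}\Big(1+\log\frac\Delta\varepsilon\Big)+\Big(\frac{M^2\Delta}{\mu^3}\Big)^{1/4}\right).$$

**Proof.** Lemma 4.3 applies with $\omega=\frac12$ and $\Lambda=\sqrt{2/\mu}$, so $e_i\le288\gamma^2/\mu$. For integers $m$, put $\Gamma_m=2^m\sqrt{\mu\Delta/288}$. In the range $(\Gamma_m/2,\Gamma_m]$ we may take $E=\Delta\min\{1,4^m\}$. Only the ranges with $4^m\Delta>\varepsilon$ contribute to $K(\varepsilon)$.

For $m>0$, the bound (17) is at most $C2^{-m}(\sqrt{L/\mu}+B)$, which is summable.

For $m\le0$, it is at most $C(\sqrt{L/\mu}+2^{m\nu/(1+\nu)}B)$. At most $C\ell$ such values of $m$ contribute. For $\nu>0$ we also have $\sum_{m\le0}2^{m\nu/(1+\nu)}\le C/\nu$. Summation gives (20). $\square$

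**Corollary 4.1.** *Under the hypotheses of either theorem, every iteration with $f_k-f^*>\varepsilon$ uses at most*

$$C\big(1+|\log(L/L_0)|+\log^+(LR^2/\varepsilon)\big)$$

*evaluations of $f$ and $g$.*

**Proof.** By (14), $\|g_k\|\ge\varepsilon/R$. For a long step, Lemma 2.2(a) gives $\sigma_k\ge0.74\|g_k\|$. Also $\Delta\le LR^2/2$. Now apply Lemma 2.1. $\square$

**Remark 4.1.** Quadratic functions satisfy (H4) with $\nu=1$ and $M=0$. On strongly convex quadratics of sufficiently high dimension with $L\ge2\mu$, every deterministic first-order method needs $\Omega(\sqrt{L/\mu}\,\log(\Delta/\varepsilon))$ evaluations in the worst case, for $\varepsilon\le\Delta/2$ [16,17]. So the first term of (20) is optimal. Taking $\varepsilon=\Delta/2$ and using $R^2\le2\Delta/\mu$ shows that the first term of (18) is optimal as well. We make no such claim for the terms containing $M$.

**Remark 4.2.** With $\nu=0$, the theorems give the steepest descent bounds $O(LR^2/\varepsilon)$ and $O((L/\mu)\log(\Delta/\varepsilon))$. The same algorithm thus covers every $\nu\in[0,1]$ without knowing it.

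**Remark 4.3.** By Lemma 2.2, the iterations inside a run of reflections are Dai–Yuan iterations. The parameter (3) is what allows a line search to end the run. All the results therefore also hold for the Dai–Yuan method itself, if Step 3 is replaced by the explicit restart $d_k:=-g_k$. The proofs are unchanged, except that the comparison with $\beta^u_{k+1}$ is no longer needed.

## 5. Conclusion

We have shown that the family of Shi and Guo, capped by the Dai–Yuan parameter, attains the optimal order $O(1/k^2)$ on convex functions with Lipschitz gradient, Lipschitz Hessian and a bounded level set. Under strong convexity it attains the optimal linear rate, up to an additive number of iterations independent of the accuracy. The improvement is obtained by a line search that uses a local Lipschitz estimate to overshoot the minimizer along the line. As $\theta$ becomes small, the reflecting steps violate the strong Wolfe conditions for any fixed constants.

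The constants in Algorithm (B) were chosen to keep the proofs short, and we report no numerical experiments. Two questions are not settled here. The first is whether the cap in (5) can be removed, so that the unmodified Polak–Ribière–Polyak and Liu–Storey methods attain the same rates. The second is how far the term containing $M$ in (18) can be reduced for methods of the form (2).
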